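# The Complexity of Many-Objective Multi-Solution Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Many-objective multi-solution transport (MosT) trains $m$ models to serve $n\gg m$ objectives, matching the two by optimal transport. Its guarantees concern stationarity, and leave open how much computation a globally good set of models requires. We answer this question for convex Lipschitz objectives. With $Q$ gradient queries and $m$ output solutions, the smallest achievable worst-case gap to the best $k$ solutions is

$$\Theta\left(\frac{\log k}{\sqrt{\log m\cdot\log Q}}\right)$$

for all $(k\log Q)^{C}\le m\le Q$, where $C$ is an absolute constant. The rate does not depend on the number of objectives or the dimension. In particular, accuracy $\varepsilon$ takes $k^{\Omega(1/\varepsilon^2)}$ queries if only $k$ solutions may be returned, while $k^{\Theta(1/\varepsilon)}$ queries and solutions are necessary and sufficient if extra solutions are allowed. Our algorithm, **Lif**ted **T**ransport (LifT), maintains moments of a distribution over matchings and extracts solutions by random reweighting. One variant attains the optimal query bound. Another runs in time $d\cdot\exp(\tilde O(1/\varepsilon))$ for fixed $k$, improving on the $\exp(O(1/\varepsilon^2))$ cost of enumeration.

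## 1. Introduction

A learning system often has many more objectives than models. Each client, task or training instance defines a loss, and a small collection of models has to serve all of them. Li et al. (2024) proposed MosT for this setting. It alternates between a balanced optimal transport (OT) matching of objectives to solutions and a multi-gradient step on each solution. They prove convergence to stationarity, and show experimentally that the solutions specialize and cover the objectives.

Stationarity does not certify coverage. Even when every objective is convex, the joint problem over solutions and matchings is not. The best general route we know to a global guarantee is enumeration. Run stochastic subgradient descent for $O(1/\varepsilon^2)$ steps on randomly drawn objectives. With probability $k^{-O(1/\varepsilon^2)}$, all draws come from one part of the optimal balanced matching to $k$ solutions. Repeating $k^{O(1/\varepsilon^2)}$ times therefore yields a list that competes with those $k$ solutions.

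This leads to our question: *how much computation does it take to serve many objectives as well as the best $k$ solutions do, and how much of it can be saved by returning more solutions?*

We show that the two resources trade off through the product of their logarithms. In the range stated in the abstract, accuracy $\varepsilon$ is achievable exactly when, up to constant factors,

$$\log m\cdot\log Q\ \gtrsim\ \frac{\log^2k}{\varepsilon^2}.$$

With $m=k$, no first-order method improves on the exponent of enumeration. With $m=Q$, the error is $\Theta(\log k/\log Q)$, the square of the error $\sqrt{\log k/\log Q}$ that enumeration gives. The law is the same for balanced transport and for the rule in which each objective selects its best model.

LifT works with a distribution over pairs consisting of a solution and a group of objectives that it serves. We repeatedly reweight this distribution by random linear functions. Suppose that conditioning on serving objective $i$ noticeably changes the mean solution. Then the probability of serving $i$ fluctuates under reweighting, and its higher moments grow exponentially. A probability is bounded, so this cannot continue. The mean solution must therefore come close to the conditional means of many objectives at once. By convexity, it either serves those objectives or exposes an error in the distribution, which we then correct. Higher moments allow fewer reweightings but require more solutions, and this is the source of the trade-off.

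## 2. Related Work

**Few solutions for many objectives.** Besides MosT, methods for this setting include clustered federated learning (Ghosh et al., 2020) and set scalarization (Lin et al., 2025; Guo et al., 2026). Their convergence results give stationarity or assume a cluster structure and a good initialization. Ding et al. (2024) prove an $O(\kappa^2\log k)$ approximation for smooth, strongly convex objectives with condition number $\kappa$. Van Dessel and Glineur (2025) study global and local methods for sums of minima of convex functions. We obtain arbitrary additive accuracy without strong convexity, with a matching lower bound. Enumerating small samples is a classical technique in clustering (Bădoiu et al., 2002; Kumar et al., 2010).

**Improper and list learning.** The closest analogue of our separation concerns agnostic learning of halfspaces with margin $\gamma$. Improper learning takes time $2^{\tilde O(1/\gamma)}$ (Shalev-Shwartz et al., 2011). Proper learning takes time $2^{(1/\gamma)^{2-o(1)}}$ under the randomized exponential time hypothesis (Diakonikolas et al., 2019). The improper learner outputs a polynomial predictor, and the loss depends on a single linear form. Here the objectives are arbitrary convex functions and every output must be an actual model. Charikar et al. (2017) give efficient list algorithms for convex losses, with error governed by a spectral bound on gradient deviations. That error does not tend to zero in our setting.

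**Reweighting.** Our rounding is inspired by the rectangle arguments of Lovett (2016) and Rothvoß (2014), and by their use for pseudo-distributions by Barak et al. (2017), who obtained a square-root saving in the exponent for the best separable state problem. Reweighting by random linear factors is a form of stochastic localization (Eldan, 2013; Chen and Eldan, 2022). We also use weighted majority (Littlestone and Warmuth, 1994), online gradient descent (Zinkevich, 2003) and sample compression (Littlestone and Warmuth, 1986). The lower bound hides vertices outside a ball, a classical device in oracle geometry (Brieden et al., 2001).

## 3. LifT: Lifted Multi-Solution Transport

Let $B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\Pi$ be the projection onto $B$. The objectives $L_1,\dots,L_n:B\to\mathbb R$ are convex and $1$-Lipschitz. A *query* $(i,\theta)$ returns $L_i(\theta)$ and a subgradient of norm at most $1$. Repeated queries receive the same answer. Adding constants to the objectives changes none of our gaps, so we assume $L_i(0)=0$. This at most doubles the number of queries.

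For $\theta_{1:m}\in B^m$, the transport cost of MosT with uniform marginals and no regularizer is

$$\mathrm{OT}(\theta_{1:m})=\min_{\Gamma\in\Omega}\sum_{i,j}\Gamma_{i,j}L_i(\theta_j),\qquad \Omega=\left\{\Gamma\in\mathbb R_+^{n\times m}:\ \Gamma\mathbf 1_m=\tfrac1n\mathbf 1_n,\ \Gamma^\top\mathbf 1_n=\tfrac1m\mathbf 1_m\right\}.$$

If each objective selects its best model, the cost is

$$F(\theta_{1:m})=\frac1n\sum_i\min_jL_i(\theta_j)\le \mathrm{OT}(\theta_{1:m}).$$

We write $\mathrm{OT}_k^*$ and $F_k^*$ for the minima over $k$ solutions. The task is to output $\theta_{1:m}$. Computing the matching afterwards is not counted as queries. All logarithms are natural unless marked otherwise.

### 3.1. Algorithms for LifT

The main step finds one solution that serves a noticeable part of a finite pool of objectives.

**Pool problem.** We are given convex $1$-Lipschitz functions $f_1,\dots,f_N$ on $B$, and parameters $\alpha\in(0,\frac12]$, $\gamma\in(0,\frac18]$ and $b\ge2$. We are promised that some $\theta^*\in B$ has $f_i(\theta^*)\le0$ for all $i$ in a set $G^*$ of size at least $\alpha N$. We must find $x\in B$ with $f_i(x)\le6\gamma$ for at least $\rho N$ indices. Here

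$$
\begin{gathered}
\zeta=\tfrac18\left(\tfrac\alpha5\right)^b,\qquad D=\left\lceil b^2+\tfrac{16}{\alpha^2\gamma^2}\right\rceil,\qquad \eta=\tfrac{b^2\gamma^2}{40D},\qquad J=\left\lceil\tfrac{2\log(1/\zeta)}{\eta}\right\rceil,\\
\rho=\zeta/J,\qquad t=J/D,\qquad \Delta=\alpha\gamma\zeta^2 .
\end{gathered}\tag{1}
$$

Since $\log(1/\zeta)\le2b\log(5/\alpha)$, we have

$$t\le1+\frac{160\log(5/\alpha)}{b\gamma^2}.\tag{2}$$

Increasing $b$ decreases both the fraction served, $\rho$, and the quantity $t$, which will govern the logarithm of the query count.

A *path* is a finite sequence $\pi=(v_1,\dots,v_l)$ of vectors of norm at most $\frac14$. It defines the positive weight $p_\pi(\theta)=\prod_{s\le l}(1+\langle v_s,\theta\rangle)$ on $B$. For a group $G\subseteq[N]$, put $z_0(G)=1$ and $z_i(G)=\mathbf 1[i\in G]$. A distribution over pairs $(\theta,G)$ with $|G|\ge\alpha N$ has moments

$$Z_i(\pi)=\mathbb E[z_i(G)\,p_\pi(\theta)],\qquad V_i(\pi)=\mathbb E[z_i(G)\,\theta\,p_\pi(\theta)],\qquad 0\le i\le N.\tag{3}$$

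After reweighting, $V_0/Z_0$ is the mean solution, and $V_i/Z_i$ is the mean solution conditioned on serving $i$. We need only a few properties of these moments.

**Definition 1 (Moment system).** A moment system assigns numbers $Z_i(\pi)$ and vectors $V_i(\pi)\in\mathbb R^d$, for $0\le i\le N$, to every path, such that

$$Z_i(\pi,v)=Z_i(\pi)+\langle v,V_i(\pi)\rangle,\qquad Z_0(\emptyset)=1,\qquad \frac1N\sum_{i=1}^NZ_i(\emptyset)\ge\alpha.$$

Algorithm 1 explores a moment system. It *accepts* with a solution, *rejects* with a linear test $H$ that the system violates, or gives up.

> **Algorithm 1: Reweighting walk**
>
> Start with $\pi=\emptyset$ and repeat the following, with all moments evaluated at $\pi$.
>
> 1. If $Z_0<\zeta$ or $\pi$ has length $J$, **give up**.
> 2. If some $Z_i>2Z_0$, **reject** with $H=Z_i-Z_0$. If some $\|V_i\|>(1+\gamma)Z_0$, **reject** with $H=\langle e,V_i\rangle-Z_0$, where $e=V_i/\|V_i\|$.
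> 3. Call $i\in\{0,\dots,N\}$ *active* if $Z_i\ge\alpha Z_0/2$, and then put $x_i=V_i/Z_i$. Build orthonormal vectors $e_1,e_2,\dots$ as follows. While some active $x_{i_q}$ is farther than $\gamma$ from the span of $e_1,\dots,e_{q-1}$, let $e_q$ be its normalized residual. If this produces $D$ vectors, **reject** with $H=\sum_{q\le D}\langle e_q,V_{i_q}\rangle-\sqrt D\,Z_0$. Otherwise pad the list with zero vectors to length $D$.
> 4. Query every $f_i$ at $x=\Pi(x_0)$. If at least $\rho N$ values are at most $6\gamma$, **accept** with $x$.
> 5. Call an active $i\ge1$ *close* if $\|x_i-x_0\|\le3\gamma$. If some close $i$ has $f_i(x)>6\gamma$, let $g$ be its subgradient at $x$, and put $\ell(\theta)=6\gamma+\langle g,\theta-x\rangle$. **Reject** with $H=\ell(0)Z_i+\langle g,V_i\rangle$.
> 6. Draw $q$ uniformly from $[D]$. Draw $\sigma\in\{\pm1\}$ with probability $\frac12\left(1+\frac\sigma4\langle e_q,x_0\rangle\right)$. Append $v=\sigma e_q/4$ to $\pi$.

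### 3.2. Updating the Moments

We repeat the walk until it accepts, updating the moment system after each rejection. There are two variants.

**LifT-Q (optimal queries).** For every $G\subseteq[N]$ with $|G|\ge\alpha N$, keep a point $\theta_G$, initially $0$, and a weight, initially $1$. The normalized weights define moments by (3). Only line 5 can then reject, as shown in Appendix B. When it rejects with $(i,g,\ell)$, take every $G\ni i$ with $\ell(\theta_G)\ge\gamma$, halve its weight, and set $\theta_G\leftarrow\Pi(\theta_G-\gamma g)$.

**LifT-T (bounded running time).** Put

$$r=\left\lceil\log_2(12De^t/\Delta)\right\rceil,\qquad \Lambda=2D(J+1)^r,\qquad \mathcal H=\bigoplus_{j=0}^r(\mathbb R^d)^{\otimes j}.$$

For a path $\pi=(v_1,\dots,v_l)$, let

$$\psi_j(\pi)=\sum_{S\subseteq[l],\,|S|\le j}\ \bigotimes_{s\in S}v_s,$$

with factors in increasing order of $s$. A vector $X=(X_0,\dots,X_N)\in\mathcal H^{N+1}$ defines moments by

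$$Z_i(\pi)=\langle X_i,\psi_r(\pi)\rangle,\qquad \langle V_i(\pi),g\rangle=\langle X_i,\psi_{r-1}(\pi)\otimes g\rangle\quad\text{for all }g\in\mathbb R^d.$$

The recursion in Definition 1 holds because $\psi_r(\pi,v)=\psi_r(\pi)+\psi_{r-1}(\pi)\otimes v$. The other two conditions involve only the degree-zero coordinates of $X$, and define a closed convex set $\mathcal K$.

Start from $X=\Pi_{\mathcal K}(0)$. A rejecting test is a linear functional $\langle Y,X\rangle$ of $X$. Update

$$X\leftarrow\Pi_{\mathcal K}(X-\chi Y),\qquad \chi=\Delta/(2\Lambda^2).$$

### 3.3. From One Pool to Many Objectives

Algorithm 2 grows a list of solutions and then balances their loads. It only samples objectives, so its query count does not depend on $n$.

> **Algorithm 2: LifT**
>
> **Input:** $k\ge2$, $\varepsilon\in(0,\frac12]$, $\lambda\in[1,1/\varepsilon]$, and $m$.
>
> Start with $\mathcal L=\{0\}$. Write $c_i=\min_{y\in\mathcal L}L_i(y)$, evaluated only when needed.
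>
> For $s=1,\dots,\lfloor1/\varepsilon\rfloor$, set
> $$\alpha=\frac1{2ks^2},\qquad\gamma=\frac{s\varepsilon}8,\qquad b=\max\left\{2,\frac{\lambda\log k}{\log(5/\alpha)}\right\},$$
> and repeat the following $\lceil32/(\rho\gamma\varepsilon^2)\rceil$ times.
>
> 1. Draw $N=\lceil16/(\rho^2\gamma^4)\rceil$ objectives independently and uniformly, and form the pool $f_i=L_i-c_i+s\varepsilon$.
> 2. Run LifT-Q or LifT-T for at most ten times the number of walks in Lemma 3. If no walk accepts, go to the next repetition. Otherwise let $I$ be the set of pool members with $f_i(x)\le6\gamma$.
> 3. Start at $y=0$. While some $i\in I$ has $f_i(y)>7\gamma$, set $y\leftarrow\Pi(y-\gamma g)$, where $g$ is its subgradient at $y$. Add $y$ to $\mathcal L$.
>
> Finally, draw $\lceil|\mathcal L|/\varepsilon^2\rceil$ objectives. Let $\hat\mu_y$ be the fraction whose best element of $\mathcal L$ is $y$, with ties broken in a fixed order. **Return** $\lfloor(m-|\mathcal L|)\hat\mu_y\rfloor+1$ copies of each $y$, padded to $m$ solutions with further copies.

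## 4. Properties of LifT

The central property is that the walk makes progress on every moment system, whether or not it comes from a distribution.

**Proposition 1 (Progress).** *For every moment system, Algorithm 1 accepts or rejects with probability at least $2\zeta$.*

The main step, proved in Appendix A, concerns the ratio $u_i=Z_i/Z_0$. While $i$ is active and not close, one step of the walk satisfies

$$\mathbb E\big[(u_i')_+^b\big]\ge\left(1+\frac{b^2\gamma^2}{40D}\right)u_i^b .$$

The factor $b^2$ is the reason that higher moments shorten the walk.

### 4.1. Global Guarantees

**Theorem 1 (Upper bound).** *There is an absolute constant $C\ge2$ with the following property. Let $k\ge2$, $0<\varepsilon\le\frac12$, $1\le\lambda\le1/\varepsilon$ and $m\ge k^\lambda(k/\varepsilon)^C$. For all $n$ and $d$, the output of Algorithm 2 satisfies:*

1. *(Cost.) $\mathbb E\,\mathrm{OT}(\theta_{1:m})\le F_k^*+7\varepsilon$.*
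2. *(Coverage.) With probability at least $1-\varepsilon$, for every $\theta\in B$ and every integer $s\ge1$,*
$$\left|\left\{i:\ L_i(\theta)\le\min_jL_i(\theta_j)-s\varepsilon\right\}\right|<\frac n{ks^2}.\tag{4}$$

*With LifT-Q, the algorithm makes at most $k^{C/(\lambda\varepsilon^2)}$ queries. With LifT-T, it uses at most $d\cdot k^{C\log(k/\varepsilon)/(\lambda\varepsilon^2)}$ queries and real arithmetic operations, when the output is written as a list with multiplicities.*

The coverage statement concerns the whole Pareto front. No single model improves on the returned set by $\varepsilon$ for $n/k$ objectives at once. We defer the proof to Appendices B and C.

### 4.2. Optimality

**Theorem 2 (Lower bound).** *Let $2\le k\le m\le Q$. For every randomized algorithm that makes at most $Q$ queries and returns $m$ points of $B$, there are convex, $1$-Lipschitz, $1$-smooth objectives on $B$, in dimension $O(\log m\log Q/\log k)$, such that*

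$$\mathbb E\,F(\theta_{1:m})\ge\mathrm{OT}_k^*+\frac{\log k}{6000\sqrt{\log m\cdot\log Q}}.$$

*This holds even if each query returns the values and gradients of all $n$ objectives at the queried point.*

The proof is in Appendix D. The theorem applies in particular to full-batch MosT with iterates projected onto $B$.

**Corollary 1 (Exact trade-off).** *Let $k\ge2$, $Q\ge3$ and $(k\log Q)^{2C}\le m\le Q$. Then*

$$\inf_{\text{algorithms}}\ \sup_{n,\,d,\,L_{1:n}}\Big(\mathbb E\,\mathrm{OT}(\theta_{1:m})-\mathrm{OT}_k^*\Big)=\Theta\left(\frac{\log k}{\sqrt{\log m\cdot\log Q}}\right),$$

*where the infimum is over algorithms with at most $Q$ queries. The same holds with $F$ in place of $\mathrm{OT}$ in either or both terms.*

*Proof.* Since $F\le\mathrm{OT}$, it suffices to bound $F-\mathrm{OT}^*_k$ from below and $\mathrm{OT}-F^*_k$ from above. The former is Theorem 2. For the latter, apply Theorem 1 with

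$$\lambda=\frac{\log m}{C\log k},\qquad \varepsilon=\frac{C\log k}{\sqrt{\log m\log Q}}.$$

Then $\lambda\ge2$ and $\lambda\varepsilon\le1$, so $\varepsilon\le\frac12$. Also $k^\lambda\le\sqrt m$ and $(k/\varepsilon)^C\le(k\log Q)^C\le\sqrt m$. The query bound equals $Q$. ∎

For small $\varepsilon$, Theorem 2 shows that $m=k$ requires $k^{\Omega(1/\varepsilon^2)}$ queries. Together with Theorem 1 at $\lambda=1/\varepsilon$, it shows that the smallest possible value of $m+Q$ is $k^{\Theta(1/\varepsilon)}$.

## 5. Conclusion

We have determined, up to constant factors in the error, how the number of solutions and the number of gradient queries jointly limit many-objective transport for convex objectives. Extra solutions reduce the exponent of the cost from $1/\varepsilon^2$ to $1/\varepsilon$, and no further.

Three limitations remain. LifT-Q is optimal in queries but enumerates all large subsets of the pool, while LifT-T pays an extra factor $\log(k/\varepsilon)$ in the exponent. The upper bound does not cover $k\le m<(k\log Q)^{2C}$. Finally, these are worst-case results with large constants, and we make no claim that LifT is practical.

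## Appendix A. Analysis of the Reweighting Walk

Fix a moment system. Let $T\le J$ be the length of the final path. We call the earlier paths, at which line 6 is executed, *interior*. At an interior path, line 2 gives $\|x_0\|\le2$, so

$$\frac{Z_0(\pi,v)}{Z_0(\pi)}=1+\langle v,x_0\rangle\in\left[\tfrac12,\tfrac32\right].\tag{5}$$

### A.1. Rejections and Second Moments

**Lemma 1 (Rejections).** *Every rejecting test has the form $H=\sum_{i=0}^N(h_iZ_i+\langle g_i,V_i\rangle)$ with $\sum_i(|h_i|+\|g_i\|)\le2D$. Its value at the current path is at least $\alpha\gamma\zeta$. For tests from lines 2 and 3, every $\theta\in B$ and $G\subseteq[N]$ satisfy*

$$\sum_iz_i(G)\big(h_i+\langle g_i,\theta\rangle\big)\le0.\tag{6}$$

*For tests from line 5, inequality (6) holds for $(\theta^*,G^*)$, and $H\ge2\gamma Z_i$.*

*Proof.* The coefficient sums are at most $2$, $D+\sqrt D$ and $3$ for lines 2, 3 and 5. In each case $Z_0\ge\zeta$, by line 1.

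In line 2, $H\ge\gamma Z_0$, and (6) is immediate.

In line 3, $\langle e_q,V_{i_q}\rangle>\gamma Z_{i_q}\ge\alpha\gamma Z_0/2$. Since $\sqrt D\ge4/(\alpha\gamma)$, we get $H\ge\sqrt D\,Z_0$. Inequality (6) holds because $\|\sum_qz_{i_q}(G)e_q\|\le\sqrt D$.

In line 5, $\|x-x_0\|\le\gamma$, so $\|x_i-x\|\le4\gamma$. Hence $H=Z_i\ell(x_i)\ge2\gamma Z_i\ge\alpha\gamma Z_0$. Convexity gives $\ell\le f_i$ on $B$, so $z_i(G^*)\ell(\theta^*)\le0$, which is (6). ∎

For fixed $\theta\in B$, expand $p_\pi(\theta)$ as a polynomial in the numbers $\langle v_s,\theta\rangle$. Let $R_j(\pi)$ be the sum of its terms of degree greater than $j$. Thus $R_j=p_\pi(\theta)$ for $j<0$.

**Lemma 2 (Final path).** *For every fixed $\theta\in B$ and $j\ge0$, the final path $\pi$ satisfies*

$$\Pr[Z_0(\pi)<\zeta]\le\zeta,\qquad \mathbb E\,p_\pi(\theta)^2\le e^t,\qquad \mathbb E|R_j(\pi)|\le2^{-j}e^t.$$

*Proof.* Let $\mathbb E_0$ refer to the same walk with fair signs in line 6. By (5), the actual walk has density $Z_0(\pi)$ with respect to the fair walk. Thus $\Pr[Z_0<\zeta]=\mathbb E_0[Z_0\mathbf 1_{Z_0<\zeta}]\le\zeta$.

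At an interior path of the actual walk, averaging over $q$ and $\sigma$ gives

$$\mathbb E(1+\langle v,\theta\rangle)^2=1+\frac1{16D}\sum_q\big(2\langle e_q,\theta\rangle\langle e_q,x_0\rangle+\langle e_q,\theta\rangle^2\big)\le1+\frac1D.$$

There are at most $J=tD$ steps, so the second claim follows.

In the fair walk, each step multiplies $Z_0^2$ by at most $1+1/(4D)$ in expectation. Hence $\mathbb E_0Z_0^2\le e^t$. Next, for every integer $j$,

$$R_j(\pi,v)=R_j(\pi)+\langle v,\theta\rangle R_{j-1}(\pi).$$

Append zero vectors after the walk stops, and let $a_j(l)$ be $\mathbb E_0R_j^2$ after $l$ steps. The signs are fair, so

$$a_j(l+1)\le a_j(l)+\frac{a_{j-1}(l)}{16D}.$$

Induction on $l$ gives $a_j(l)\le4^{-j}(1+1/(4D))^l$ for all integers $j$. Finally, by Cauchy–Schwarz,

$$\mathbb E|R_j|=\mathbb E_0[Z_0|R_j|]\le(e^t\cdot4^{-j}e^t)^{1/2}.\qquad∎$$

### A.2. Proof of Proposition 1

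If the walk stops at the empty path, it accepts or rejects with probability one. Assume otherwise, and put $u_i=Z_i/Z_0$ for $i\ge1$.

**The ratios are bounded.** At an interior path, $Z_i\le2Z_0$ and $\|V_i\|\le2Z_0$. After the next step, the new $Z_i$ is at most $\frac52$ times the old $Z_0$, and the new $Z_0$ is at least half the old one. Thus $u_i\le5$ throughout the walk.

**Their moments grow.** Consider an interior path at which $i$ is active and not close, and put $w=x_i-x_0$. Both $x_i$ and $x_0$ are within $\gamma$ of the span of the $e_q$, while $\|w\|>3\gamma$. Therefore

$$\sum_q\langle e_q,w\rangle^2\ge9\gamma^2-4\gamma^2=5\gamma^2.$$

The next step changes $u_i$ to $u_i(1+\xi)$, where

$$\xi=\frac{\langle v,w\rangle}{1+\langle v,x_0\rangle}.$$

Given $q$, each of the two choices of $v$ has probability $\frac12(1+\langle v,x_0\rangle)$. Hence $\mathbb E[\xi\mid q]=0$. Considering only the choice with $\langle v,w\rangle\ge0$ and using (5) gives

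$$\mathbb E[\xi_+^2\mid q]\ge\frac{\langle e_q,w\rangle^2}{48}.$$

For $b\ge2$ and all real $\xi$, we have $(1+\xi)_+^b\ge1+b\xi+\frac{b^2}4\xi_+^2$. This follows from convexity when $\xi<0$, and from Taylor's theorem when $\xi\ge0$. Therefore

$$\mathbb E(1+\xi)_+^b\ge1+\frac{5b^2\gamma^2}{192D}\ge1+\eta.\tag{7}$$

**Stopping.** Let $T_i$ be the first time at which the walk ends, or $i$ is inactive, or $i$ is close. By (7), the process $M_i=(u_i)_+^b(1+\eta)^{-l}$, stopped at $l=T_i$, is a submartingale. By Definition 1 and Jensen's inequality,

$$\alpha^b\le\frac1N\sum_{i=1}^N\mathbb E\,M_i(T_i).\tag{8}$$

Let $P$ be the probability of accepting or rejecting. We bound the contributions to the right side of (8) from five cases.

- *$T_i<T$ and $i$ is inactive.* Then $M_i\le(\alpha/2)^b\le\alpha^b/4$.
- *$T_i<T$ and $i$ is close.* At an interior path, every close index has $f_i(x)\le6\gamma$ by line 5. There are fewer than $\rho N$ such indices by line 4. There are at most $J$ interior paths, so the contribution is at most $5^bJ\rho=5^b\zeta$.
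- *$T_i=T=J$.* Since $\eta\le1$, we have $M_i\le5^be^{-\eta J/2}\le5^b\zeta$.
- *$T_i=T$ and $Z_0<\zeta$.* The contribution is at most $5^b\zeta$, by Lemma 2.
- *$T_i=T$ and the walk accepts or rejects.* The contribution is at most $5^bP$.

Thus $\frac34\alpha^b\le5^b(3\zeta+P)$. Since $\alpha^b=8\cdot5^b\zeta$, we obtain $P\ge3\zeta$. ∎

## Appendix B. Analysis of the Updates

**Lemma 3 (Number of walks).** *Under the promise of the pool problem, the expected number of walks until acceptance is at most*

$$\frac1\zeta+\frac{72(N+\gamma^{-2})e^t}{\Delta^2}\quad\text{for LifT-Q},\qquad \frac4\zeta+\frac{4(N+1)(r+1)\Lambda^2}{\Delta^2}\quad\text{for LifT-T}.$$

Call a walk *promising* if, given the earlier walks, it accepts with probability at least $\zeta$. At most one walk accepts, so the expected number of promising walks is at most $1/\zeta$. By Proposition 1, every other walk rejects with probability at least $\zeta$. It remains to count those walks. The sums of expectations below are taken over a finite initial segment of the run, whose length then tends to infinity.

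### B.1. LifT-Q

Since $p_\pi>0$, averaging (6) shows that the tests in lines 2 and 3 have nonpositive value on moments of the form (3). By Lemma 1, only line 5 can reject.

Whenever $G^*$ is updated, $i\in G^*$, and so

$$\langle g,\theta_{G^*}-\theta^*\rangle=\ell(\theta_{G^*})-\ell(\theta^*)\ge\gamma.$$

The update therefore decreases $\|\theta_{G^*}-\theta^*\|^2$ by at least $\gamma^2$. This can happen at most $\gamma^{-2}$ times, so the total weight never falls below $2^{-1/\gamma^2}$. It starts at no more than $2^N$.

For a given walk, let $w_G$ be the normalized weights and $U$ the set of updated groups, with $U$ empty if there is no rejection. Put $\delta=\sum_{G\in U}w_G$. The total weight is multiplied by $1-\delta/2$. Hence, over the whole run,

$$\sum\delta\le2(N+\gamma^{-2}).\tag{9}$$

At a rejection, Lemma 1 gives

$$\sum_{G\ni i}w_Gp_\pi(\theta_G)\ell(\theta_G)=H\ge2\gamma Z_i.$$

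Groups outside $U$ contribute at most $\gamma Z_i$, and $\ell\le3$ on $B$. Thus

$$\sum_{G\in U}w_Gp_\pi(\theta_G)\ge\frac{\gamma Z_i}3\ge\frac{\alpha\gamma\zeta}6.$$

For a walk that is not promising, Cauchy–Schwarz and Lemma 2 now give

$$\left(\frac\Delta6\right)^2\le\left(\mathbb E\sum_{G\in U}w_Gp_\pi(\theta_G)\right)^2\le\mathbb E[\delta]\cdot\sum_Gw_G\,\mathbb E\,p_\pi(\theta_G)^2\le e^t\,\mathbb E[\delta].$$

Together with (9), this proves the first bound. ∎

### B.2. LifT-T

Define $X^*$ by $X_i^*=z_i(G^*)\,\big((\theta^*)^{\otimes j}\big)_{j=0}^r$. Then $X^*\in\mathcal K$ and $\|X^*\|^2\le(N+1)(r+1)$. Its moments are

$$Z_i=z_i(G^*)\big(p_\pi(\theta^*)-R_r\big),\qquad V_i=z_i(G^*)\,\theta^*\big(p_\pi(\theta^*)-R_{r-1}\big),$$

where the remainders are taken at $\theta^*$.

Put $Y=0$ if the walk does not reject. We have $\|\psi_j(\pi)\|\le(J+1)^r$ for $j\le r$, so Lemma 1 gives $\|Y\|\le\Lambda$. By (6) and $p_\pi(\theta^*)>0$,

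$$\langle Y,X^*\rangle\le2D\big(|R_r|+|R_{r-1}|\big).$$

Lemma 2 and the choice of $r$ then give

$$\mathbb E\langle Y,X^*\rangle\le6D\,2^{-r}e^t\le\Delta/2.$$

On the other hand, $\langle Y,X\rangle\ge0$ always, and $\mathbb E\langle Y,X\rangle\ge\Delta$ if the walk is not promising. The updated vector $X'$ satisfies

$$\|X'-X^*\|^2\le\|X-X^*\|^2-2\chi\langle Y,X-X^*\rangle+\chi\Delta/2.$$

In expectation, the squared distance rises by at most $3\chi\Delta/2$ in a promising walk, and falls by at least $\chi\Delta/2$ in any other walk. It starts at no more than $\|X^*\|^2$. The expected number of other walks is therefore at most $3/\zeta+2\|X^*\|^2/(\chi\Delta)$, which proves the second bound. ∎

**Implementation.** Store each $X_i$ as a sum of elementary tensors. An update adds at most $2(J+1)^r$ terms to each $X_i$, and projection onto $\mathcal K$ changes only scalar coordinates. The inner product of two elementary tensors costs $O(rd)$ operations. The same holds for the contractions that give $V_i$. The running time is thus $d$ times a polynomial in $N$, $\Lambda$ and the number of walks.

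## Appendix C. Proof of Theorem 1

### C.1. Generalizing from the Pool

**Lemma 4.** *Consider one repetition in Algorithm 2. Suppose some $\theta^*\in B$ has $f_i(\theta^*)\le0$ for at least $2\alpha n$ of the $n$ objectives. With probability at least $\frac12$, the repetition adds a point $y$ with $f_i(y)\le7\gamma$ for at least $\rho n/16$ objectives.*

*Proof.* By the Chernoff bound, the pool violates the promise with probability at most $e^{-\alpha N/4}\le e^{-4}$. If the promise holds, Lemma 3 and Markov's inequality show that some walk accepts with probability at least $0.9$.

Each update in line 3 has $\langle g,y-x\rangle\ge f_i(y)-f_i(x)>\gamma$, and so decreases $\|y-x\|^2$ by at least $\gamma^2$. There are at most $K=\lfloor\gamma^{-2}\rfloor$ updates. The final point $y$ has $f_i(y)\le7\gamma$ for at least $\rho N$ pool members. It is determined by the sequence of pool members used in the updates.

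There are at most $(N+1)^K$ sequences of pool positions of length at most $K$. Fix one, and let $y$ be the point obtained by performing its updates. The members at the other positions are independent of $y$. If $f_i(y)\le7\gamma$ holds for less than a fraction $\rho/16$ of all objectives, then the probability that it holds for at least $\rho N/2$ of these members is at most

$$\binom N{\lceil\rho N/2\rceil}\left(\frac\rho{16}\right)^{\lceil\rho N/2\rceil}\le\left(\frac e8\right)^{\rho N/2}\le e^{-\rho N/2}.$$

The choice of $N$ gives $K\le\rho N/2$ and $K\log(N+1)\le K\sqrt N\le\rho N/4$. By a union bound, the returned point fails the conclusion with probability at most $e^{-\rho N/4}\le e^{-4}$. The three failure probabilities sum to less than $\frac12$. ∎

### C.2. Coverage and Cost

Fix $s\le1/\varepsilon$. The numbers $c_i\in[-1,0]$ never increase. Hence, once (4) holds for the current list, for this $s$ and all $\theta$, it continues to hold.

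Whenever it fails, Lemma 4 applies. A successful repetition gives $L_i(y)\le c_i-\gamma$ for at least $\rho n/16$ objectives. So the average of the $c_i$ falls by at least $\rho\gamma/32$ in expectation.

The total fall is at most $1$, and there are at least $32/(\rho\gamma\varepsilon^2)$ repetitions. Therefore (4) fails for this $s$ at the end with probability at most $\varepsilon^2$. For $s>1/\varepsilon$ it holds automatically. Every list element appears in the output, so a union bound proves the coverage statement.

Let $\theta^*_{1:k}$ attain $F_k^*$, and put $\omega_i=c_i-\min_jL_i(\theta_j^*)\le1$. Under (4), at most a fraction $1/s^2$ of the objectives have $\omega_i\ge s\varepsilon$. Thus

$$F(\theta_{1:m})-F_k^*=\frac1n\sum_i\omega_i\le\varepsilon+\varepsilon\sum_{s\ge1}\frac1{s^2}\le3\varepsilon.$$

Including the failure event, $\mathbb E\,F(\theta_{1:m})\le F_k^*+4\varepsilon$.

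It remains to balance the loads. Let $\mu_y$ be the true fraction of objectives whose best list element is $y$, and let $m_y$ be the number of copies of $y$. By Cauchy–Schwarz, the expected total variation distance between $\mu$ and $\hat\mu$ is at most $\varepsilon/2$. Since $m_y\ge(m-|\mathcal L|)\hat\mu_y$, the distance between $\hat\mu$ and $(m_y/m)_y$ is at most $|\mathcal L|/m$. This is at most $\varepsilon$ by the bound on $|\mathcal L|$ in Section C.3.

Start by sending each objective to its best list element. Move the surplus mass to elements with a deficit, and split each element's mass evenly among its copies. The result is a plan in $\Omega$. Moving a unit of mass costs at most $2$, so

$$\mathbb E\,\mathrm{OT}(\theta_{1:m})\le\mathbb E\,F(\theta_{1:m})+3\varepsilon\le F_k^*+7\varepsilon.$$

### C.3. Resources

At every scale $s$, we have $b\le1/\varepsilon$ and

$$1/\zeta\le8k^\lambda(10ks^2)^2.$$

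The quantities $D$, $J$, $1/\alpha$ and $1/\gamma$ are all at most $(k/\varepsilon)^{O(1)}$. Hence $1/\rho$ and $|\mathcal L|/\varepsilon$ are at most $k^\lambda(k/\varepsilon)^{O(1)}$. For large enough $C$, the hypothesis on $m$ therefore gives $|\mathcal L|\le\varepsilon m$.

Put $W=\log k/(\lambda\varepsilon^2)$. Since $\lambda\le1/\varepsilon$, both $\lambda\log k$ and $\log(k/\varepsilon)$ are $O(W)$. Also

$$\log(5/\alpha)=\log(10ks^2)\le s\log(10k)\le5s\log k.$$

Substituting $b\ge\lambda\log k/\log(5/\alpha)$ and $\gamma=s\varepsilon/8$ into (2) gives

$$t\le1+O\left(\frac{\log^2(5/\alpha)}{\lambda s^2\varepsilon^2\log k}\right)=O(W).$$

Thus $N$, $1/\Delta$, $e^t$ and the number of repetitions are all $e^{O(W)}$. A walk makes at most $JN$ queries, and evaluating one $c_i$ takes at most $|\mathcal L|$ queries. By Lemma 3, the algorithm with LifT-Q makes $e^{O(W)}$ queries in total.

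For LifT-T, $r=O(W)$, and so $\Lambda=e^{O(W\log(k/\varepsilon))}$. Lemma 3 and the implementation in Appendix B.2 give the stated running time. ∎

## Appendix D. Proof of Theorem 2

**Construction.** Put

$$h=\lfloor\log_2k\rfloor,\qquad \tau=\frac{\sqrt h}{24\sqrt{5\log m}}\le1.$$

Let $d$ be the smallest multiple of $h$ that is at least $57600\log m\log Q/h$. Split the coordinates into $h$ equal blocks.

Let $A=\{\pm1/\sqrt d\}^d$, and draw $v$ uniformly from $A$. Let $\mathcal V$ consist of the $2^h\le k$ vectors obtained from $v$ by changing the signs of any subset of the blocks. Put $\mathcal C=\operatorname{conv}(\tau B\cup\mathcal V)$. There is one objective for each $a\in A$:

$$L_a(\theta)=-\tfrac12\langle a,\theta\rangle+\tfrac14\operatorname{dist}(\theta,\mathcal C)^2.$$

It is convex and $1$-smooth. Its gradient $\frac12(-a+\theta-\Pi_{\mathcal C}\theta)$ has norm at most $1$ on $B$.

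We use Hoeffding's inequality in the following form. For a unit vector $u$ and uniform $a\in A$,

$$\Pr[\langle a,u\rangle>s]\le e^{-ds^2/2}.\tag{10}$$

**The best $k$ solutions.** Send each $a$ to a vector of $\mathcal V$ that maximizes the inner product, splitting ties evenly. By symmetry under block sign changes, all vectors of $\mathcal V$ receive equal mass.

A sum $S$ of $l$ independent signs satisfies $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt l/2$, by Hölder's inequality. Applying this to each block gives

$$\mathbb E_a\max_{v'\in\mathcal V}\langle a,v'\rangle\ge\tfrac12\sqrt{h/d}.$$

Use this assignment for a fraction $2^h/k\ge\frac12$ of each objective's mass. Send the rest evenly to $k-2^h$ copies of the origin. The plan is balanced, so

$$\mathrm{OT}_k^*\le-\tfrac18\sqrt{h/d}.\tag{11}$$

**What the algorithm sees.** Call $\theta$ *blind* if $\langle\theta,v'\rangle\le\tau\|\theta\|$ for every $v'\in\mathcal V$. For a blind point, projection onto $\mathcal C$ agrees with projection onto $\tau B$. This is clear when $\|\theta\|\le\tau$. Otherwise $\mathcal C$ lies in the halfspace $\{y:\langle\theta,y\rangle\le\tau\|\theta\|\}$, whose nearest point to $\theta$ is $\tau\theta/\|\theta\|\in\mathcal C$. So at a blind point, all values and gradients agree with those of the instance in which $\mathcal C$ is replaced by $\tau B$.

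Fix the algorithm's randomness and run it on that instance. Its $Q$ queries and $m$ outputs do not depend on $v$. Each element of $\mathcal V$ is uniform on $A$, and $d\tau^2/2\ge10\log Q$. By (10), all these points are blind except with probability at most

$$(Q+m)\,k\,Q^{-10}\le Q^{-7}.$$

When they are all blind, the run on the true instance is identical.

**The cost of the output.** For any outputs $\theta_{1:m}$, put

$$S(a)=\max_j\big(\langle a,\theta_j/\|\theta_j\|\rangle\big)_+,$$

where a zero output contributes zero. By (10),

$$\mathbb E_aS^2\le\int_0^\infty\min\{1,me^{-dy/2}\}\,dy=\frac{2\log m+2}d\le\frac{5\log m}d=:\sigma^2.$$

We always have $F(\theta_{1:m})\ge-\frac12\mathbb E_aS\ge-\sigma/2$. For a blind output of norm $R$,

$$2L_a(\theta_j)\ge-RS(a)+\tfrac12(R-\tau)_+^2\ge-\tau S(a)-\tfrac12S(a)^2.$$

Averaging over $v$ and the algorithm's randomness therefore gives

$$\mathbb E\,F(\theta_{1:m})\ge-\frac\sigma2\left(\tau+\frac\sigma2+Q^{-7}\right).$$

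Each of $\tau$, $\sigma/2$ and $Q^{-7}$ is at most $\sqrt h/(24\sqrt{5\log m})$. For $\tau$ this is the definition. For $\sigma/2$ it follows from $d\ge57600\log^2m/h$. For $Q^{-7}$ it follows from $Q\ge m\ge2$. Hence

$$\mathbb E\,F(\theta_{1:m})\ge-\tfrac1{16}\sqrt{h/d}.\tag{12}$$

Finally, $h^2\le\log_2m\cdot\log_2Q$ implies $d\le241^2\log m\log Q/h$, and $h\ge0.72\log k$. By (11) and (12), some choice of $v$ has expected gap at least

$$\frac1{16}\sqrt{\frac hd}\ \ge\ \frac{h}{16\cdot241\sqrt{\log m\log Q}}\ \ge\ \frac{\log k}{6000\sqrt{\log m\log Q}}.\qquad∎$$
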